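# Minimality of Coercivity Conditions for Quasimonotone Variational Inequalities and the Shape of the Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual coercivity conditions are not necessary for a quasimonotone variational inequality to be solvable, since a trivial solution can be inserted anywhere. We ask whether they are nevertheless the weakest conditions at infinity that guarantee a solution. We consider quasimonotone, upper sign-continuous maps with nonempty, convex, weakly compact values and a bounded, possibly empty, solution set. A condition is called minimal if every such map violating it can be made unsolvable, within the class, by a change on a bounded set. On an unbounded closed convex set of finite dimension, the usual conditions and the absence of exceptional families are minimal if and only if the set contains no line or has dimension at most two. On every other such set we construct a continuous single-valued map which has an exceptional family, yet whose values at infinity force a solution. In a Hilbert space, minimality holds on well-positioned sets. In dimension at least three, it fails on sets containing a line and on nonnormal cones.

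**Key Words.** Variational inequalities, quasimonotone maps, coercivity conditions, exceptional families of elements, well-positioned sets.

## 1 Introduction

A coercivity condition deduces the solvability of a variational inequality problem (VIP) from the behavior of the map outside a bounded set. For pseudomonotone maps, this behavior decides the matter. Crouzeix (Ref. 1) and Daniilidis and Hadjisavvas (Ref. 2) found conditions equivalent to the solution set being nonempty and bounded. Bianchi, Hadjisavvas and Schaible (Ref. 3) did the same for nonemptiness alone. Further equivalences appear in Refs. 4-5.

For quasimonotone maps these conditions remain sufficient. So does the absence of an exceptional family of elements, a notion that originates in complementarity theory (Refs. 6-7) and was carried over to quasimonotone problems in Refs. 3 and 8. Necessity fails, because adding the vector $0$ to one value of the map creates a solution and preserves quasimonotonicity. The necessity theorems of Ref. 3 therefore assume that some solution is not a *node*, a node being a point where the map has a value perpendicular to the feasible set. These theorems give no information about equations, where every solution is a node.

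An inserted node, however, is invisible from infinity, so it does not show that the conditions can be weakened. This suggests a question which, to our knowledge, has not been considered. *If the usual conditions fail, can all solutions be removed by changing the map on a bounded set?* If so, no weaker coercivity condition exists. If not, there is a mechanism producing solutions that the known conditions miss.

In this paper we show that the answer depends on the feasible set. We work with upper sign-continuous quasimonotone maps having nonempty, convex, weakly compact values and a bounded solution set, and we make no assumption on nodes. After the preliminaries of Section 2, we prove in Section 3 that the answer is yes on well-positioned sets and on sets of dimension at most two. In Section 4 we prove that it is no, even for a continuous single-valued map, on every set of dimension at least three that contains a line or is a nonnormal cone. There the solution is forced by a condition whose inequality has the sign opposite to the usual one.

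Finally, in Section 5 we combine these results into a complete classification of finite-dimensional feasible sets. We also obtain an exact form of the alternative for exceptional families on cones with a bounded base.

## 2 Notation and Preliminary Results

Throughout, $H$ is a real Hilbert space and $K\subseteq H$ is closed, convex and unbounded. We denote its recession cone by $K^\infty$ and the closed balls of $H$ by $B(x,r)$. We put $K_r=K\cap B(0,r)$ and $K_r^-=\{x\in K:\|x\|<r\}$.

A map $T:K\rightrightarrows H$ is *quasimonotone* if the inequalities
$$\langle x^*,y-x\rangle>0,\qquad \langle y^*,x-y\rangle>0$$
never hold together for $x^*\in T(x)$ and $y^*\in T(y)$. It is *upper sign-continuous* if, for all $x,y\in K$ and $x_t=x+t(y-x)$,
$$\inf_{x^*\in T(x_t)}\langle x^*,y-x\rangle\ge0\ \text{ for all small }t>0\quad\Longrightarrow\quad \sup_{x^*\in T(x)}\langle x^*,y-x\rangle\ge0 .$$
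This is equivalent to the definition in Ref. 3, as one sees by moving $y$ towards $x$.

Let $\mathcal Q(K)$ be the class of quasimonotone, upper sign-continuous maps on $K$ with nonempty, convex, weakly compact values. The solution set $S(T)$ consists of those $x\in K$ for which some $x^*\in T(x)$ satisfies
$$\langle x^*,y-x\rangle\ge0 \tag{1}$$
for all $y\in K$. We use two known facts; see Ref. 9 and Propositions 2.1 and 2.3 of Ref. 3.

**Proposition 2.1** Let $T\in\mathcal Q(K)$.

(i) If $x\in K$ and for each $y\in K$ some $x^*\in T(x)$ satisfies (1), then $x\in S(T)$.

(ii) If $C\subseteq K$ is nonempty, bounded, closed and convex, then there are $x\in C$ and $x^*\in T(x)$ satisfying (1) for all $y\in C$.

We call $x\in K\setminus\{0\}$ an *exceptional element* if some $x^*\in T(x)$ satisfies (1) on $K_{\|x\|}$ but not on $K$. We say that $T$ has an *exceptional family* if its exceptional elements form an unbounded set. For cones this is the classical notion, by Theorem 5.1 of Ref. 3 and its proof. The conditions studied in Ref. 3 are the following:

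(C1) $\exists n\ \forall x\in K\setminus K_n\ \exists y\in K_n\ \forall x^*\in T(x):\ \langle x^*,x-y\rangle>0$;

(C) $\exists n\ \forall x\in K\setminus K_n\ \exists y\in K_n\ \forall x^*\in T(x):\ \langle x^*,x-y\rangle\ge0$;

(C') $\exists n\ \forall x\in K\setminus K_n\ \exists y\in K^-_{\|x\|}\ \forall x^*\in T(x):\ \langle x^*,x-y\rangle\ge0$;

(E) $T$ has no exceptional family.

A local minimum of an affine function on $K$ is global. This gives the following form of Lemma 3.1 of Ref. 3.

**Lemma 2.1** If (1) holds for all $y\in K_r$, with equality for some $y\in K_r^-$, then it holds for all $y\in K$.

For $T\in\mathcal Q(K)$ it follows that
$$\text{(C1)}\Rightarrow\text{(C)}\Rightarrow\text{(C')}\Rightarrow\text{(E)}\Rightarrow S(T)\neq\emptyset. \tag{2}$$
Indeed, under (C') the lemma excludes exceptional elements outside $K_n$. It also shows that a solution on $K_r$, which exists for large $r$ by Proposition 2.1(ii), either belongs to $S(T)$ or is an exceptional element of norm $r$.

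**Definition 2.1** A *modification* of $T\in\mathcal Q(K)$ is a map $T'\in\mathcal Q(K)$ that equals $T$ outside a bounded set. A *coercivity condition* is a property of maps in $\mathcal Q(K)$ that passes to modifications and implies solvability. It is *minimal on $K$* if every $T\in\mathcal Q(K)$ that violates it, and has $S(T)$ bounded, admits a modification $T'$ with $S(T')=\emptyset$.

All four conditions above are coercivity conditions. Maps with $S(T)$ unbounded are set aside because all their modifications are trivially solvable. Among the remaining maps, a condition is minimal exactly when it is implied by every other coercivity condition.

Following Ref. 10, $K$ is *well-positioned* if there are $e\in H$ and $\beta\in\mathbb R$ with
$$\langle e,x\rangle\ge\|x\|-\beta\qquad\text{for all }x\in K. \tag{3}$$
A finite-dimensional $K$ is well-positioned if and only if it contains no line. A cone is well-positioned if and only if it has a bounded base.

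**Lemma 2.2** Let $K$ be well-positioned or finite-dimensional. Suppose that $T\in\mathcal Q(K)$ violates (C1) and that $S(T)$ is bounded. Then there is a unit vector $d\in K^\infty$ such that
$$\langle y^*,d\rangle\le0\qquad\text{for all }y\in K,\ y^*\in T(y). \tag{4}$$

**Proof.** We begin as in the proof of Theorem 4.1 of Ref. 3. By the failure of (C1) and the minimax theorem, for each large $n$ there are $x_n\in K\setminus K_n$ and $x_n^*\in T(x_n)$ with $\langle x_n^*,y-x_n\rangle\ge0$ on $K_n$. For large $n$ we have $x_n\notin S(T)$, so by Lemma 2.1 this inequality is strict on $K_n^-$. Hence $\langle y^*,x_n-y\rangle\le0$ for $y\in K_n^-$ and $y^*\in T(y)$.

Any weak cluster point of $x_n/\|x_n\|$ therefore lies in $K^\infty$ and satisfies (4). It is nonzero, by (3) or by finite dimensionality, and we normalize it. □

## 3 Feasible Sets on Which the Usual Conditions Are Minimal

By (2), if (C1) is minimal then so are the other three conditions. On a well-positioned set, the solutions can be cut off by a hyperplane.

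**Theorem 3.1** If $K$ is well-positioned, then (C1) is minimal on $K$.

**Proof.** Let $T$ and $d$ be as in Lemma 2.2. By (3), $\langle e,d\rangle\ge1$. Choose $c$ with $\langle e,x\rangle<c$ on $S(T)$, and define
$$T'(x)=\begin{cases}\{-e\},&\langle e,x\rangle<c,\\ \operatorname{conv}(T(x)\cup\{-e\}),&\langle e,x\rangle=c,\\ T(x),&\langle e,x\rangle>c.\end{cases}$$
The values are convex and weakly compact. By (3), $T'=T$ outside a bounded set.

Suppose that $x^*\in T'(x)$ and $y^*\in T'(y)$ violate quasimonotonicity. By linearity, we may assume that each of them is either $-e$ or an element of the corresponding value of $T$. Since $T$ is quasimonotone, we may further assume that $x^*=-e$ and $\langle e,x\rangle\le c$. Then $\langle e,y\rangle<\langle e,x\rangle\le c$. So $y^*=-e$ and $\langle e,x\rangle<\langle e,y\rangle$, a contradiction.

Upper sign-continuity needs checking only where $\langle e,x\rangle=c$. If $\langle e,y-x\rangle\le0$, the element $-e\in T'(x)$ gives the required inequality. Otherwise $T'=T$ on $(x,y]$, and we use $T(x)\subseteq T'(x)$.

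Finally, let $x^*\in T'(x)$ satisfy (1) on $K$. Taking $y=x+d$ gives $\langle x^*,d\rangle\ge0$. By (4), $-e$ has weight zero in $x^*$. Thus $x^*\in T(x)$ and $\langle e,x\rangle\ge c$, contrary to the choice of $c$. □

This cut is not available on a plane, a half-plane or a strip. There we use a maximal extension instead. The argument rests on a special feature of two dimensions, akin to Rose's theorem on revealed preference for two goods (Ref. 11).

**Theorem 3.2** If $\dim K\le2$, then (C1) is minimal on $K$.

**Proof.** Let $T$ and $d$ be as in Lemma 2.2, and let $V$ be the linear space parallel to $K$. Choose $r$ with $S(T)\subseteq K_r$. Outside $K_r$, every element of a value of $T$ has a nonzero projection on $V$.

If $\dim K=1$, put $T'=\{-d\}$ on $K_r$ and $T'=T$ elsewhere. Then $\langle x^*,d\rangle<0$ on the whole graph of $T'$, so $T'\in\mathcal Q(K)$ and $S(T')=\emptyset$.

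Let $\dim K=2$ and $\Sigma=\{u\in V:\|u\|=1,\ \langle u,d\rangle\le0\}$. Consider the pairs $(x,u)$, where $x\in K\setminus K_r$ and $u$ is the normalized projection on $V$ of an element of $T(x)$. They form a quasimonotone subset of $K\times\Sigma$. By Zorn's lemma, this set lies in a maximal quasimonotone subset $G$ of $K\times\Sigma$. Closure preserves quasimonotonicity, so $G$ is closed. Write $z\prec y$ if $\langle v,y-z\rangle>0$ for some $v\in G(z)$. The relation $\prec$ is asymmetric.

We claim that $G(y)\neq\emptyset$ for each $y\in K$. Let $P$ be the convex cone generated by $\{z-y:z\prec y\}$, and suppose that $-d\in P$. By Carathéodory's theorem for cones, there are $z_1,z_2\prec y$ and $s>0$ such that $y-sd\in[z_1,z_2]$. Since $G$ takes values in $\Sigma$, we have $z_i\prec y-sd$ for $i=1,2$. Hence $y-sd$ lies strictly between $z_1$ and $z_2$, and $z_1\prec z_2\prec z_1$. This is impossible.

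So $-d\notin P$, and therefore $P+\mathbb R_+d\neq V$. Some unit vector $u\in V$ is nonpositive on this cone. Then $u\in\Sigma$, and $G\cup\{(y,u)\}$ is quasimonotone. Maximality gives $u\in G(y)$, which proves the claim.

Define $T'(x)=\operatorname{conv}G(x)$ on $K_r$ and $T'=T$ elsewhere. If an element of $T'(x)$ is positive (respectively, nonnegative) on a vector of $V$, then so is some element of $G(x)$. Hence $T'$ is quasimonotone. The same observation, with the closedness of $G$ and the compactness of $\Sigma$, gives upper sign-continuity at points of $K_r$. Near other points $T'=T$. Thus $T'$ is a modification of $T$.

Suppose that $x^*\in T'(x)$ satisfies (1) on $K$. Then $x\in K_r$ and $\langle x^*,d\rangle\ge0$. So $x^*$ is a convex combination of elements of $G(x)\cap\{h,-h\}$, where $h\in V$ is a unit vector orthogonal to $d$. Either both $h$ and $-h$ belong to $G(x)$, or $x^*$ is one of them and belongs to $G(x)$. In both cases, $x\prec z$ for every $z\in K$ off the line $\Lambda=x+\mathbb Rd$.

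Choose $s>0$ with $x'=x+sd\notin K_r$. By asymmetry and the definition of $\Sigma$,
$$\langle v,z-x'\rangle\ge\langle v,z-x\rangle\ge0\qquad\text{for all }z\in K\setminus\Lambda,\ v\in G(z).$$
Fix $y\in K\setminus\Lambda$ and apply this to $z=x'+t(y-x')$, which lies outside $K_r$ for small $t>0$. Upper sign-continuity of $T$ gives
$$\max_{w\in T(x')}\langle w,y-x'\rangle\ge0 .$$
Since $K\setminus\Lambda$ is dense in $K$, this holds for all $y\in K$. By Proposition 2.1(i), $x'\in S(T)$, contrary to the choice of $r$. □

## 4 Feasible Sets on Which the Usual Conditions Are Not Minimal

Consider the following condition:

(A) for every $n$ there are $x_1,\dots,x_m\in K\setminus K_n$, $x_i^*\in T(x_i)$ and $y\in\operatorname{conv}\{x_1,\dots,x_m\}$ such that $\langle x_i^*,x_i-y\rangle<0$ for all $i$.

Its inequality is opposite to that of (C). In the terminology of Ref. 12, it says that $T$ fails to be properly quasimonotone outside every ball. The next proof is the argument of Aussel and Hadjisavvas (Ref. 9).

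**Proposition 4.1** Condition (A) is a coercivity condition.

**Proof.** It clearly passes to modifications. Take $x_i,x_i^*,y$ as in (A). Let $x\in K$ and $y_t=y+t(x-y)$. For small $t>0$ we have $\langle x_i^*,y_t-x_i\rangle>0$, hence $\langle y_t^*,y_t-x_i\rangle\ge0$ for all $y_t^*\in T(y_t)$. Averaging over $i$ gives $\langle y_t^*,x-y\rangle\ge0$. By upper sign-continuity and Proposition 2.1(i), $y\in S(T)$. □

The difficulty is to satisfy (A) with a map that has an exceptional family and no distant solutions. We first build a discontinuous map and then smooth it. Part (i) below is Krasovskii's regularization. Part (ii) is an analog for quasimonotone maps of the ball-proximal operator of convex optimization (see Ref. 13).

**Lemma 4.1** Let $\Omega$ be dense in $H$, and let $F:\Omega\to H$ be quasimonotone with bounded range. Put
$$\bar F(x)=\bigcap_{\varepsilon>0}\overline{\operatorname{conv}}\,F(\Omega\cap B(x,\varepsilon)).$$

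(i) We have $\bar F\in\mathcal Q(H)$.

(ii) Let $\rho>0$, and let $W$ be the set of $x$ such that $\bar F$ has no zero in $B(x,\rho)$. For each $x\in W$ there is exactly one unit vector $u=U(x)$ having a positive multiple in $\bar F(x-\rho u)$. The map $U$ is continuous and quasimonotone on $W$.

**Proof.** (i) Each value is the intersection of nested nonempty, convex, weakly compact sets. Suppose that $\langle x^*,y-x\rangle$ and $\langle y^*,x-y\rangle$ both exceed some $\gamma>0$, where $x^*\in\bar F(x)$ and $y^*\in\bar F(y)$. Then there are $x_k\to x$ and $y_k\to y$ in $\Omega$ with $\langle F(x_k),y-x\rangle>\gamma$ and $\langle F(y_k),x-y\rangle>\gamma$. Since $F$ is bounded, $x_k$ and $y_k$ violate its quasimonotonicity for large $k$.

If $x_k\to x$ and $x_k^*\in\bar F(x_k)$, then $(x_k^*)$ has a weak cluster point, and it lies in $\bar F(x)$. This gives upper sign-continuity.

(ii) By Proposition 2.1(ii), the VIP for $\bar F$ on $B(x,\rho)$ has a solution. The corresponding vector $x^*$ is nonzero, so the solution is $x-\rho x^*/\|x^*\|$. This proves existence.

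Let $(x,u)$ and $(x',u')$ be two pairs as in the statement. By quasimonotonicity, after exchanging them if necessary, $\langle u,(x'-\rho u')-(x-\rho u)\rangle\le0$. That is,
$$\langle u,x'-x\rangle\le-\tfrac{\rho}{2}\|u-u'\|^2 .$$
This gives quasimonotonicity. It also gives $\|u-u'\|^2\le 2\|x-x'\|/\rho$, hence uniqueness and continuity. □

The following example is the model for the construction. From now on, indices $i\in\{1,2,3\}$ are read modulo $3$.

**Example 4.1** Let $K=\mathbb R^3$, $\mathbf 1=(1,1,1)$, and let $e_i$ be the coordinate vectors. Put $F(x)=\mathbf 1$ if $\langle\mathbf 1,x\rangle>3$. If $\langle\mathbf 1,x\rangle\le3$, put
$$F(x)=\begin{cases}\mathbf 1,&x_1,x_2,x_3\le0,\\ 0,&x_1,x_2,x_3>0,\\ e_i,&x_i>0\ge x_{i+1}.\end{cases}$$
Then $F$ is quasimonotone. The essential case is $F(x)=e_i$ and $F(y)=e_{i-1}$, where $\langle e_i,y-x\rangle<0$.

The zeros of $\bar F$ lie in a tetrahedron, and the points $-t\mathbf 1$, $t>0$, form an exceptional family. Yet (A) holds. For large $t$, take the point $(1/2,-t,t+5/2)$, its two cyclic permutations, and their barycenter $y=\mathbf 1$.

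A general $K$ may contain no three-dimensional half-space. We shall therefore use infinitely many thin copies of this example, placed on longer and longer triangles. Recall that a cone $K$ is *normal* if there is $\kappa$ such that $\|a\|\le\kappa\|b\|$ whenever $a\in K$ and $b-a\in K$.

**Lemma 4.2** Let $\dim K\ge3$, and suppose that $K$ contains a line or is a nonnormal cone. Then there are points $x_0,o\in K$, unit vectors $d\in K^\infty$ and $q\in H$, and $\rho>0$ with the following properties, where $p(x)=\langle q,x-o\rangle$.

(i) We have $p(x_0)<0$. For every $t>0$, the point $x_0+td$ maximizes $\langle d,\cdot\rangle$ on $K_{\|x_0+td\|}$.

(ii) For all $c\in(0,\rho)$ and $R,\eta>0$, there are a nondegenerate triangle $\Delta$, with vertices $z_i$ and barycenter $y$, and a unit vector $\nu$ orthogonal to $\Delta-y$, such that
$$\|z_i\|>R,\quad p(z_i)<\rho,\quad \|y-o-cq\|<\eta,\quad\|\nu-q\|<\eta,\quad\langle\nu,d\rangle<0 .$$
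Moreover, $z_i+\rho u\in K$ for every unit vector $u$ in the span of $\nu$ and $\Delta-y$.

**Proof.** Suppose first that $K$ contains a line, with unit direction $d$. Then $K=K'+\mathbb Rd$, where $K'=K\cap d^\perp$ has dimension at least two. Let $x_0\in K'$ be the element of least norm in $K$. The maximizing property in (i) follows from Pythagoras' theorem.

Take a nondegenerate triangle in $K'$ with vertex $x_0$, and let $o$ be its barycenter. Let $q,q'$ be orthonormal vectors parallel to this triangle, with $q$ a positive multiple of $o-x_0$. Then $p(x_0)<0$. Choose $\rho$ so that
$$o+\alpha q+\alpha'q'+td\in K\qquad\text{for }|\alpha|,|\alpha'|\le3\rho,\ t\in\mathbb R .$$
Given $c,R,\eta$, put $L=R+1$, $y=o+cq$, $v=d+\varepsilon q$, and
$$z_1=y-2Lv,\qquad z_{2,3}=y+Lv\pm\rho q',\qquad \nu=\frac{q-\varepsilon d}{\|q-\varepsilon d\|}.$$
All requirements of (ii) hold for small $\varepsilon>0$.

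Now let $K$ be a nonnormal cone containing no line. There are unit vectors $a_j\in K$ and vectors $b_j\to0$ with $b_j-a_j\in K$. Then also $b_j+a_j\in K$, so
$$\tau b_j+ta_j\in K\qquad\text{for }|t|\le\tau. \tag{5}$$
Every weak cluster point of $(a_j)$ lies in $K\cap(-K)=\{0\}$. Hence $a_j\to0$ weakly.

Take a unit vector $d\in K$ and put $q=-d$, $o=3d$, $x_0=4d$, $\rho=1$. Then (i) holds. Given $c,R,\eta$, put $L=R+5$, $\tau=2L+2$, and
$$y=(3-c)d+\tau(b_j+b_k),\qquad z_1=y-2La_j,\qquad z_{2,3}=y+La_j\pm a_k .$$
Let $\nu$ be the normalized projection of $-d$ on $\{a_j,a_k\}^\perp$. By taking $j$ large and then $k$ large, we make $b_j,b_k$ arbitrarily small and the triple $d,a_j,a_k$ arbitrarily close to orthonormal. This gives the inequalities in (ii). It also ensures that a unit vector $u$ in the span of this triple has coefficients of absolute value at most $2$. Then $z_i+u\in K$ by (5). □

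**Theorem 4.1** Let $\dim K\ge3$, and suppose that $K$ contains a line or is a nonnormal cone. Then there is a continuous single-valued quasimonotone map $T:K\to H$ which has a bounded solution set, has an exceptional family, and satisfies (A). Consequently, none of (C1), (C), (C'), (E) is minimal on $K$.

**Proof.** We use the notation of Lemma 4.2.

*Step 1: An increasing sequence of convex sets.* We construct weakly compact convex sets $Q_0\subseteq Q_1\subseteq\cdots$ with $\sup_{Q_k}p<\rho$. The sets $D_k=Q_k+\mathbb R_+d$ are then closed and convex. Start with $Q_0=B(x_0,\rho)$.

Given $Q_{k-1}$, choose $c\in(0,\rho)$ with $c>\sup_{Q_{k-1}}p$. Apply Lemma 4.2(ii) with $R=k$, and put $g(x)=\langle\nu,x-y\rangle$. As $\eta\to0$, the function $g$ tends to $p-c$ uniformly on bounded sets. So we may fix $\eta<1$ and $\gamma>0$ such that $g\le-\gamma$ on $Q_{k-1}$. Put $Q_k=\operatorname{conv}(Q_{k-1}\cup\Delta)$. Then $\sup_{Q_k}p<\rho$, $g\le0$ on $D_k$, and $\Delta\subseteq D_k\setminus D_{k-1}$.

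Let $\lambda_i(x)$ be the barycentric coordinates of the orthogonal projection of $x$ on the plane of $\Delta$. For $\delta\in(0,1)$ and $M>0$, define the affine functions
$$\varphi_i=\lambda_{i+1}-\lambda_{i+2}+\delta(1-\lambda_i),\qquad \ell_i=\varphi_i+Mg .$$
They satisfy
$$\ell_i(z_i)=0,\qquad \ell_{i+1}(z_i)<0,\qquad \ell_i(y)=2\delta/3,\qquad \ell_1+\ell_2+\ell_3=2\delta+3Mg. \tag{6}$$
At a point of $\Delta$ where all $\varphi_i\ge0$, any two of the $\lambda_i$ differ by at most $2\delta$. Fix $\delta$ so small that all such points lie in $B(y,1/2)$.

Put $u_i=\nabla\ell_i/\|\nabla\ell_i\|$ and $w_i=z_i+\rho u_i$. By Lemma 4.2(ii), $w_i\in K$. Let $\bar w$ be the barycenter of the $w_i$. We claim that, for large $M$:

(a) $\ell_i<0$ on $D_{k-1}$ for each $i$;

(b) every $x\in D_k$ at which all $\ell_i$ are positive lies in $B(y,1)$;

(c) $\langle u_i,\bar w-w_i\rangle>0$ for each $i$.

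Property (a) follows from $g\le-\gamma$ on the bounded set $Q_{k-1}$ and from $\langle\nu,d\rangle<0$.

For (b), write $x=(1-s)z+sz'+td$ with $z\in\Delta$, $z'\in Q_{k-1}$, $s\in[0,1]$ and $t\ge0$. By (6),
$$-\frac{2\delta}{3M}<g(x)\le-s\gamma+t\langle\nu,d\rangle .$$
Hence $\|x-z\|=O(1/M)$, uniformly in $x$. Also $\varphi_i(x)\ge\ell_i(x)>0$. So any sequence of such points, with $M\to\infty$, has a subsequence converging to a point of $\Delta$ where all $\varphi_i\ge0$. The choice of $\delta$ now gives (b).

For (c), compute
$$\langle u_i,\bar w-w_i\rangle=\frac{2\delta}{3\|\nabla\ell_i\|}-\frac{\rho}{6}\sum_{j=1}^3\|u_i-u_j\|^2 .$$
Since $\|\nabla\ell_i\|=M+O(1)$ and $u_i=\nu+O(1/M)$, the first term has exact order $M^{-1}$ and the second is $O(M^{-2})$. This proves the claim.

Fix such an $M$, and mark the objects of this stage with a superscript $k$. Note that all the balls $B(y^k,1)$ lie in $N=B(o,\rho+2)$.

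*Step 2: A discontinuous quasimonotone map.* Let $D$ be the closure of $\bigcup_kD_k$. The *layers*
$$D_0,\quad D_1\setminus D_0,\quad D_2\setminus D_1,\quad\dots,\quad H\setminus D$$
have a dense union $\Omega$. For a closed convex set $C$ and $x\notin C$, write $n_C(x)=(x-P_Cx)/\|x-P_Cx\|$, where $P_C$ is the metric projection. Put $F=-d$ on $D_0$ and $F=n_D$ on $H\setminus D$. On $D_k\setminus D_{k-1}$ put
$$F(x)=\begin{cases}n_{D_{k-1}}(x),&\text{if all }\ell_i^k(x)\le0,\\ 0,&\text{if all }\ell_i^k(x)>0,\\ u_i^k,&\text{if }\ell_i^k(x)>0\ge\ell_{i+1}^k(x).\end{cases}$$
Since there are three indices, exactly one case occurs and the index $i$ in the last case is unique. By (a) and the characterization of projections,
$$\langle F(x),x'-x\rangle\le0\qquad\text{whenever }x'\text{ lies in an earlier layer than }x. \tag{7}$$

Now let $x,x'$ lie in the same layer. They cannot violate quasimonotonicity if $F(x)=F(x')$ or if one of these vectors is zero. Nor can they if both vectors are given by $n_C$, because $I-P_C$ is monotone. In every remaining case, after exchanging the points if necessary, we have $F(x)=u_i^k$ and $\ell_i^k(x)>0\ge\ell_i^k(x')$. Here we use that, of two distinct indices modulo $3$, one immediately precedes the other. Then $\langle F(x),x'-x\rangle<0$. Thus $F$ is quasimonotone.

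*Step 3: The regularized map outside $N$.* If $x\in\Omega\setminus(D_0\cup N)$, then $\|F(x)\|=1$ by (b). Letting $x'$ range over $D_0$ in (7), we get
$$\langle F(x),d\rangle\le0,\qquad\langle F(x),x-x_0\rangle\ge\rho .$$
Now fix any $x\notin N$. Near $x$, each value of $F$ either equals $-d$ or lies in the weakly compact convex set
$$C_x=\{v\in B(0,1):\langle v,d\rangle\le0,\ \langle v,x-x_0\rangle\ge\rho/2\}.$$
Hence $\bar F(x)\subseteq\operatorname{conv}(\{-d\}\cup C_x)$. So every $x^*\in\bar F(x)$ satisfies $\langle x^*,d\rangle\le0$, and
$$\langle x^*,d\rangle<0\quad\text{or}\quad\langle x^*,x_0-x\rangle<0. \tag{8}$$
In particular, $\bar F$ has no zero outside $N$.

*Step 4: The map $T$.* By Step 3, the map $U$ of Lemma 4.1(ii) is defined outside $N'=B(o,2\rho+2)$. Put $T=0$ on $N'$ and
$$T(x)=\operatorname{dist}(x,N')\,U(x)\qquad\text{for }x\notin N'.$$
This map is continuous and quasimonotone. We restrict it to $K$.

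Let $x\in K\setminus N'$ and $u=U(x)$. Applying (8) at $x-\rho u$, we obtain $\langle u,d\rangle<0$ or $\langle u,x_0-x\rangle<-\rho$. So (1) fails for $y=x+d$ or for $y=x_0$. Thus $S(T)\subseteq N'$.

For $x=x_0+td$ with $t>0$, we have $x+\rho d\in D_0$. Hence $U(x)=-d$ for large $t$. By Lemma 4.2(i), these points form an exceptional family.

Finally, by (6), $F=u_i^k$ at the points of the open segment $(z_i^k,y^k)$ close to $z_i^k$. Hence $u_i^k\in\bar F(z_i^k)$. Since $\|w_i^k\|>k-\rho$, for large $k$ the points $w_i^k$ lie outside $N'$ and $U(w_i^k)=u_i^k$. Property (c) now gives (A).

By Proposition 4.1, every modification of $T$ is solvable. By (2), $T$ violates all four conditions. □

**Remark 4.1** The map just constructed satisfies $\langle T(x),d\rangle\le0$ for all $x\in K$, so it also violates the recession cone condition of Ref. 1. For $K=\mathbb R^n$ with $n\ge3$, it is homotopic on large spheres to the constant $-d$ through nonvanishing maps. By Hopf's theorem, it can be changed on a ball into a continuous map without zeros. No such map is quasimonotone. Thus the forced solution is not detected by the degree.

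## 5 Exceptional Families of Elements and the Classification

In finite dimensions, the two preceding sections cover every feasible set.

**Theorem 5.1** Let $K$ be an unbounded closed convex set of finite dimension. The following are equivalent:

(a) $K$ contains no line or $\dim K\le2$;

(b) all of (C1), (C), (C'), (E) are minimal on $K$;

(c) at least one of them is minimal on $K$;

(d) every continuous single-valued quasimonotone map on $K$ with a bounded solution set and an exceptional family has an unsolvable modification in $\mathcal Q(K)$.

**Proof.** Theorems 3.1 and 3.2, together with (2), show that (a) implies (b). Clearly (b) implies (c). A map with an exceptional family violates all four conditions, so (c) implies (d). If (a) fails, then so does (d), by Theorem 4.1 and Proposition 4.1. □

The next result is a counterpart of Theorem 4.1 of Ref. 3 that needs no assumption on nodes.

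**Corollary 5.1** Let $K$ be well-positioned or of dimension at most two, and let $T\in\mathcal Q(K)$. Then (C1) holds if and only if every modification of $T$ has a nonempty bounded solution set. If $S(T)$ is bounded, then (C1), (C), (C') and (E) are equivalent.

**Proof.** Condition (C1) passes to modifications and implies that the solution set is nonempty and bounded. The converse is Theorem 3.1 or Theorem 3.2. If $S(T)$ is bounded and (E) holds, then all modifications are solvable by (2), so (C1) holds. □

When $K$ is a cone, $S(T)$ is the solution set of the complementarity problem. Corollary 5.1 of Ref. 3 asserts that this problem has a solution or an exceptional family. The example $T(x)=-x$ on $[0,\infty)$, given there, has both. Our results make the alternative exact.

**Corollary 5.2** Let $K$ be a closed convex cone with a bounded base, for instance a nonzero pointed closed convex cone in $\mathbb R^n$. Let $T\in\mathcal Q(K)$ have a bounded solution set. Then $T$ has an exceptional family if and only if some modification of $T$ has an unsolvable complementarity problem.

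**Proof.** By (2) and Theorem 3.1, (E) is a coercivity condition that is minimal on $K$. □

In the example just mentioned, $\min\{-x,-1\}$ is such a modification. In infinite dimensions, pointedness cannot replace the bounded base. The cone of nonnegative functions in the Sobolev space $H^1(0,1)$ is pointed but not normal, so Theorem 4.1 applies to it.

We close with the limits of these results. The modifications of Section 3 may be multivalued even when $T$ is continuous. The classification is incomplete in infinite dimensions; in particular, it does not cover normal cones without a bounded base, such as the nonnegative cone of $\ell^2$. On the sets of Theorem 4.1, the condition "(E) or (A)" is a coercivity condition strictly weaker than (E), but we do not know whether it is minimal.
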